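# Are two enough? Roughness, long memory, and the efficiency of composite likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close a composite likelihood with nonnegative weights can come to the Cramér–Rao bound for the Hurst exponent $H<3/4$ of a fractional Ornstein–Uhlenbeck process. The mean is known, the scale and mean reversion $\kappa$ are unknown, and large-sample variances are compared as $\kappa\Delta\to0$, where $\Delta$ is the sampling gap. Suitably weighted pairs of observations come arbitrarily close to the bound if and only if $H\le1/2$. Just above one half, the smallest loss with pairs has exact order $(2H-1)^2e^{-1/(2H-1)}$. The best pairwise efficiency then vanishes linearly as $H\uparrow3/4$. For $H>1/2$, removing the loss requires tuples of length more than $e^{c/(2H-1)}$, where $c>0$ is an absolute constant. Hence, no fixed tuple length suffices throughout the long memory range.

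**JEL Classification:** C13; C22; C58.

**Keywords:** Composite likelihood; Cramér–Rao bound; Hurst exponent; long memory; roughness.

## 1 Introduction

Since Gatheral, Jaisson, and Rosenbaum (2018), the debate about the nature of volatility has centered on the Hurst exponent $H$ of a fractional Ornstein–Uhlenbeck (fOU) process. A value below one half means rough sample paths, and a value above it means long memory. Maximum likelihood estimation of $H$ is available (Wang, Xiao, Yu, and Zhang, 2025), but it is expensive with high-frequency data.

Bennedsen, Christensen, and Christensen (2026), henceforth BCC, propose a maximum composite likelihood estimator (MCLE) built from the densities of short tuples of observations. They derive its limit theory and apply it to millions of data points. They use equal weights, observe that other weights may do better, and leave the best choice of tuples open. A loss of efficiency is treated as the price of the method, there and in Bennedsen, Christensen, Christensen, Yu, and Zhang (2026).

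In this paper, we ask how much of that loss is unavoidable when the target is $H$. We optimize over all tuples of a given maximal length and all nonnegative weights. We take $H<3/4$, where the MCLE converges at the standard rate. We also let the mean reversion per observation, $\kappa\Delta$, tend to zero. It is below $10^{-3}$ in all two-hour estimates that BCC tabulate.

The answer changes exactly where roughness gives way to long memory. For $H\le1/2$, we construct positive weights for which the efficiency of the pairwise MCLE tends to one as lags are added. For $H>1/2$, no such weights exist. Moreover, the tuple length needed for full efficiency is then at least exponential in $1/(2H-1)$.

The reason is a sign pattern. In the limit, a pairwise likelihood puts coefficients on the sample autocovariances that change sign at most once as the lag grows. We prove that the efficient score has this pattern when $H\le1/2$. Under long memory it changes sign again, near lag $e^{1/(2H-1)}$ when $H$ is close to one half.

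Full efficiency of composite likelihood is known in special exponential families (Mardia, Kent, Hughes, and Taylor, 2009; Kenne Pagui, Salvan, and Sartori, 2015). The closest time series paper is Davis and Yau (2011). They find that pairs perform well for an AR(1) and for mild fractional integration, but poorly for an MA(1). Bachoc, Bevilacqua, and Velandia (2019) and Chua, Hui, and Welsh (2024) treat the Markov case $H=1/2$. Lindsay, Yi, and Sun (2011) and Pace, Salvan, and Sartori (2019) study the choice of weights in general. We know of no earlier work that determines the best efficiency over all nonnegative weights in a fractional model.

Nonnegativity is the substance of the problem. It is part of the definition used by BCC, who follow Lindsay (1988), and it makes the expected criterion maximal at the true parameter. Regressions on the log-variogram (Kent and Wood, 1997) may combine lags with arbitrary signs, and our lower bounds do not apply to them.

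Section 2 sets up the problem and states the results. Section 3 discusses their use for volatility, and Section 4 concludes. The proofs are in the appendix.

## 2 Theoretical framework

For an even function $g$ on $[-\pi,\pi]$, write
$$\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\lambda)\,d\lambda,\qquad \|g\|^2=\langle g^2\rangle,\qquad \hat g(h)=\langle g\cos h\lambda\rangle .$$
We set $d_h(\lambda)=2-2\cos h\lambda$. The notation $x\asymp y$ means that $x/y$ is bounded above and below by positive constants.

### 2.1 The fOU process

Let $Y$ be the stationary solution of $dY_t=-\kappa Y_t\,dt+\sigma\,dB^H_t$ (Cheridito, Kawaguchi, and Maejima, 2003). We observe $y_i=Y_{i\Delta}$ for $i=1,\dots,n$. All of $(H,\sigma,\kappa)$ are unknown, and the true value satisfies $0<H<3/4$.

Put $a=2H$, $e^\tau=\sigma^2\Delta^a$, and $\delta=\kappa\Delta$. The autocovariances of $y$ are $\gamma_h=\hat f_\delta(h)$, where
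$$f_\delta(\lambda)=e^\tau c_a\sum_{k\in\mathbb Z}\frac{|\lambda+2\pi k|^{1-a}}{\delta^2+(\lambda+2\pi k)^2},\qquad c_a=\Gamma(1+a)\sin\frac{\pi a}2. \tag{2.1}$$
We use the coordinates $\theta=(a,\tau,\varrho)$ with $\varrho=\log\delta$. The efficiencies below depend neither on the coordinates chosen for the nuisance parameters nor on the value of $\tau$. We therefore evaluate everything at $\tau=0$.

The limit $f=f_0$ belongs to a sampled fractional Brownian motion (fBm). It satisfies $f\asymp|\lambda|^{-1-a}$ and $\langle d_hf\rangle=h^a$.

The Fisher information per observation is $\frac12\langle\nabla\log f_\delta\,\nabla\log f_\delta^\top\rangle$. The Cramér–Rao bound for $a$ is thus $2/\mathcal I_\delta$, where $\mathcal I_\delta$ is the squared distance from $\partial_a\log f_\delta$ to the span of $1$ and $\partial_\varrho\log f_\delta$.

### 2.2 Composite likelihood

A *tuple* is a finite set $A$ of integers with smallest element zero. Its *lags* are the positive differences of its elements. A *design* $w$ gives positive weights $w_A$ to finitely many tuples that together have at least two distinct lags. It is *$q$-wise* if all tuples have at most $q$ elements, and *pairwise* if $q=2$. The MCLE maximizes
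$$cl(\theta)=\sum_Aw_A\sum_{i=1}^{n-\max A}\log \mathrm{p}_A\big((y_{i+j})_{j\in A};\theta\big),$$
where $\mathrm p_A$ is the Gaussian density of the tuple.

The derivative of $\log \mathrm p_A$ in a direction $u$ is a quadratic form $\frac12\sum c_{jk}y_{i+j}y_{i+k}$ minus its mean. We call $\varphi_{A,u}(\lambda)=\sum c_{jk}\cos(j-k)\lambda$ its *symbol* and put $\varphi_u=\sum_Aw_A\varphi_{A,u}$. Let $S$ be the expected negative Hessian of $cl$ and $V$ the long-run variance of its score, both per observation. Then
$$u^\top Sv=\tfrac12\langle\varphi_u\,\partial_vf_\delta\rangle,\qquad u^\top Vu=\tfrac12\|\varphi_uf_\delta\|^2 .$$

Suppose the true value is identified and interior to a compact parameter set, and that $S$ is nonsingular. Then $\sqrt n(\hat\theta-\theta)$ converges in law to $N(0,S^{-1}VS^{-1})$. This is part 1 of Theorem 2.2 in BCC, whose proof is unaffected by fixed positive weights.

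The *influence symbol* of the design is $\varphi=\varphi_u$ for $u=\frac12S^{-1}(1,0,0)^\top$. It satisfies
$$u_1>0,\qquad\langle\varphi\,\partial_vf_\delta\rangle=v_1\quad\text{for every direction }v. \tag{2.2}$$
The asymptotic variance of $\hat a$ is $2\|\varphi f_\delta\|^2$. Hence, the efficiency for $H$ relative to the Cramér–Rao bound is
$$\mathrm{eff}_\delta(w)=\frac1{\mathcal I_\delta\|\varphi f_\delta\|^2}.$$
We set it to zero if $S$ is singular.

The same definitions apply at $\delta=0$ if each tuple is replaced by its increments under an fBm with variogram $e^\tau h^a$. The parameter is then $(a,\tau)$, and singletons drop out. The matrix $S$ is positive definite because there are two distinct lags. For pairs, this criterion is the likelihood of differences of Curriero and Lele (1999).

### 2.3 Asymptotic efficiency

The influence symbol of an efficient estimator at $\delta=0$ is
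$$\psi=\frac{D-\bar D}{\mathcal If},\qquad\text{where } D=\partial_a\log f,\quad\bar D=\langle D\rangle,\quad\mathcal I=\|D-\bar D\|^2 .$$
We write $p_h=\hat\psi(h)$. The first result turns the choice of design into an approximation problem.

**Lemma 2.1.** *Fix a design, and let $\varphi$ be its influence symbol at $\delta=0$. Then $\mathrm{eff}_\delta(w)\to\mathrm{eff}_0(w)$ as $\delta\to0$, where*
$$\frac1{\mathrm{eff}_0(w)}=\mathcal I\|\varphi f\|^2=1+\mathcal I\,\|(\varphi-\psi)f\|^2 . \tag{2.3}$$

Our object of interest is
$$e_q(H)=\sup\{\mathrm{eff}_0(w):w\text{ is a }q\text{-wise design}\}.$$

Multiplying all weights by a constant leaves the estimator unchanged. At $\delta=0$ we can thus normalize a design so that $u=(1,-b)$ for some real $b$. If it is pairwise, with weight $w_h$ on the pair $\{0,h\}$, then
$$\varphi=\sum_{h\ge1}w_h\frac{\log h-b}{h^a}\,d_h,\qquad\text{so that}\qquad h^a\hat\varphi(h)=w_h(b-\log h). \tag{2.4}$$
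These coefficients are nonnegative up to lag $e^b$ and nonpositive afterward. Under roughness, the efficient coefficients can be written in this form.

**Theorem 2.1.** *Let $0<H\le1/2$. There exist $b>0$ and weights $w_h>0$ such that*
$$h^{2H}p_h=w_h(b-\log h),\qquad h\ge1. \tag{2.5}$$
*The pairwise design $w^{(m)}$ that uses these weights at lags $1,\dots,m$ satisfies*
$$1-\mathrm{eff}_0(w^{(m)})=O(m^{-1}\log^2m).$$
*In particular, $e_2(H)=1$. For $H<1/2$, the weights can be chosen continuous in $H$, and $h^2w_h$ has a positive finite limit.*

The process is not Markov for $H<1/2$, and its exact score involves all observations jointly. Even so, bivariate densities recover all of the information about $H$ in the limit. Under long memory they do not.

**Theorem 2.2.** *Let $1/2<H<3/4$.*

1. *With the supremum taken over pairwise designs, $\limsup_{\delta\to0}\sup_w\mathrm{eff}_\delta(w)<1$. In particular, $e_2(H)<1$.*
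2. *As $H\downarrow1/2$,*
$$1-e_2(H)\asymp(2H-1)^2\exp\Big(-\frac1{2H-1}\Big).$$
3. *As $H\uparrow3/4$, $e_2(H)\asymp3-4H$.*

Part 1 lets the design depend on $\delta$, so lags on the time scale of mean reversion offer no escape. Part 2 shows that the loss sets in more slowly than any power of $2H-1$. Part 3 shows that it becomes total at the boundary of the standard limit theory.

The last result concerns longer tuples, with arbitrary spacing and weights.

**Theorem 2.3.** *There is an absolute constant $c>0$ such that $e_q(H)<1$ whenever $1/2<H<3/4$ and*
$$2\le q\le\exp\Big(\frac c{2H-1}\Big).$$

Let $q^*(H)$ be the smallest $q$ with $e_q(H)=1$, or infinity if there is none. Then $q^*(H)=2$ on $(0,1/2]$, whereas $q^*(H)\to\infty$ as $H\downarrow1/2$.

**Remark 1.** The design $w^{(m)}$ identifies $(H,\sigma,\kappa)$ on any compact rectangle in $(0,1)\times(0,\infty)^2$ once $\Delta$ is small. We verify this after proving Theorem 2.1. For $H<1/2$ and fixed $m$, the weights may also be evaluated at a consistent pilot estimate of $H$. By continuity, this changes the criterion and its Hessian by $o_p(n)$ and the score by $o_p(\sqrt n)$. The limit distribution is therefore the same.

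**Remark 2.** Unequal weights are necessary for pairs. Suppose a sequence of equally weighted pairwise designs had $\mathrm{eff}_0\to1$. By (2.3) and (2.4), $h^ap_h$ would be affine in $\log h$ on the set where $p_h\ne0$. But Lemma A.1 shows that $h^ap_h$ is eventually nonzero and tends to zero.

## 3 Implications for stochastic volatility

Theorem 2.1 suggests a two-step procedure for rough volatility. Given a pilot estimate, one computes the Fourier coefficients $p_h$, places $e^b$ at their sign change, and reads the weights from (2.5). The weights decay as $h^{-2}$. This fits the report in BCC that very long lags, entered with equal weight, made their estimator worse.

The change at $H=1/2$ also appears in their simulations. The table shows the root mean squared error of their MCLE of $H$, relative to a moment estimator. The numbers are for the fOU process with known mean and 2,555 days of two-hour data (their Table 1 and Appendix C).

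| $H$ | 0.05 | 0.10 | 0.30 | 0.50 | 0.70 |
|---|---|---|---|---|---|
| Pairs | 0.197 | 0.300 | 0.578 | 0.827 | 1.348 |
| Triples | 0.200 | 0.321 | 0.630 | 0.869 | 1.224 |

Pairs do better at each $H\le1/2$ and worse at $H=0.7$. These designs are not optimized, so the comparison is only suggestive.

## 4 Conclusion

For the Hurst exponent of an fOU process with $H<3/4$, and in the limit $\kappa\Delta\to0$, pairwise likelihood can approach the Cramér–Rao bound exactly when the process has short memory. Under long memory, we found the order of the best pairwise performance at both ends of the range. We also showed that no fixed tuple length gives full efficiency throughout it.

The results do not cover estimation of $\kappa$, noisy observations, or the Cauchy class studied by BCC. It also remains open whether $q^*(H)$ is finite for a given $H>1/2$.

## A Mathematical proofs

Three auxiliary lemmas are stated and proved at the end. We write $s=1+a$ and $\ell=\log(1/\delta)$. The positive constants $C$ and $c$ may change from line to line.

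### Proof of Lemma 2.1

We first show that $\mathcal I_\delta\to\mathcal I$. The terms with $k\ne0$ in (2.1) give $f_\delta\ge c$ and $|\partial_a\log f_\delta|\le C+|\log|\lambda||$. Hence, $\partial_a\log f_\delta\to D$ in $L^2$ by dominated convergence.

The function $|\partial_\varrho\log f_\delta|$ is at most $2\delta^2/\lambda^2$. It is at least $c$ on $[\delta/2,\delta]$, where the term $k=0$ dominates. After normalization in $L^2$, it therefore tends weakly to zero. This proves $\mathcal I_\delta\to\mathcal I$.

Next, $\gamma_0=\frac12\Gamma(1+a)e^\tau\delta^{-a}$. The variogram $v_h=2(\gamma_0-\gamma_h)$ satisfies
$$h^a-e^{-\tau}v_h=\frac{c_a}{2\pi}\int_{\mathbb R}d_h(x)|x|^{-1-a}\frac{\delta^2}{\delta^2+x^2}\,dx .$$
Since $d_h(x)\le h^2x^2$, we get for fixed $h$, locally uniformly in $a\in(0,2)$,
$$v_h=h^a+O(\delta^{2-a}),\qquad\partial_av_h=h^a\log h+O(\delta^{2-a}\ell),\qquad\partial_\varrho v_h=O(\delta^{2-a}). \tag{A.1}$$

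For the rest of this proof, take $\zeta=\log\gamma_0$ as the third coordinate. In the new coordinates, $\partial_a\varrho=O(\ell)$, while $\partial_\tau\varrho$ and $\partial_\zeta\varrho$ are bounded. Thus, $\nabla v_h\to(h^a\log h,h^a,0)$ and $\partial_\zeta v_h=O(\delta^{2-a})$.

Factor the density of a tuple into that of its increments $\xi$ and that of its first element given $\xi$. The conditional law is $N(z^\top\xi,\gamma_0-r)$, where $z$ and $r$ are smooth functions of finitely many $v_h$. Its Fisher information tends to $\mathrm{diag}(0,0,\frac12)$, and the quadratic forms in its score have coefficients $O(1/\gamma_0)$.

It follows that $S\to\mathrm{diag}(S_0,\frac12\sum w_A)$, where $S_0$ is the matrix at $\delta=0$. The influence symbol $\varphi_\delta$ therefore converges to $\varphi$ coefficient by coefficient. Write
$$\varphi_\delta=\varphi_\delta(0)-\sum_{h\ge1}\hat\varphi_\delta(h)d_h .$$
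Applying (2.2) in the direction of $\zeta$ gives $\varphi_\delta(0)\gamma_0=\sum\hat\varphi_\delta(h)\partial_\zeta v_h$, so $\varphi_\delta(0)=O(\delta^2)$.

Since $a<3/2$, we have $\|f_\delta\|=O(\delta^{-a-1/2})$, and hence $\varphi_\delta(0)\|f_\delta\|\to0$. Also, $d_hf_\delta\uparrow d_hf\in L^2$. Thus, $\varphi_\delta f_\delta\to\varphi f$ in $L^2$, which gives the first equality in (2.3).

By (2.2), $\langle\varphi f\cdot\psi f\rangle=1/\mathcal I=\|\psi f\|^2$. This gives the second. ∎

### Proof of Theorem 2.1

Let $a<1$. By Lemma A.3, $p_h=\Psi(h)$, where $\Psi(x)=\int_0^\infty e^{-xt}g(t)\,dt$ and $g$ has the sign of $t-t_1$. We use the classical rule of signs for Laplace transforms:
$$\frac d{dx}\big(e^{xt_1}\Psi(x)\big)=-\int_0^\infty(t-t_1)e^{-x(t-t_1)}g(t)\,dt<0 .$$
Lemma A.1 gives $\sum h^ap_h=0$. Hence, $\Psi$ has exactly one zero $h_*$. It is simple and exceeds one, and $\Psi$ is positive before it and negative after it.

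Put $b=\log h_*$ and $w_h=h^a\Psi(h)/(b-\log h)$, with the value $-h_*^{1+a}\Psi'(h_*)$ if $h=h_*$. These weights are positive. They are continuous in $a$ because the zero is simple. By (A.9), $h^2w_h\to\beta(a)/\mathcal I>0$.

Let $a=1$. The Fourier coefficients of $d_1f$ are $\frac12\nabla^2|h|^a$, where $\nabla^2$ is the central second difference. At $a=1$ we have $d_1f=1$, so $\hat D(h)=\frac12\nabla^2(|h|\log|h|)$. Consequently,
$$\bar D=0,\qquad\mathcal Ip_h=-\tfrac12\nabla^4(|h|\log|h|)\qquad(a=1). \tag{A.2}$$
The fourth derivative of $x\log x$ is positive, so $p_h<0$ for $h\ge2$. Moreover, $\mathcal Ip_1=4\log2-\frac32\log3>0$. With $b=\frac12\log2$, (2.5) defines positive weights that are $O(h^{-2})$.

In both cases, Lemmas A.1 and A.2 give $\|(\varphi-\psi)f\|=O(m^{-1/2}\log m)$. The theorem follows from (2.3). ∎

*Identification in Remark 1.* The pairs at lags one and two determine $\gamma_0$, $v_1$, and $v_2$. By (A.1),
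$$\log\frac{v_2}{v_1}=a\log2+r_1,\qquad\log\frac{\gamma_0}{v_1}=\log\frac{\Gamma(1+a)}2-a\log(\kappa\Delta)+r_2 .$$
Here $r_1,r_2$ are functions of $(a,\log\kappa)$ whose gradients are $O(\Delta^c)$ on the rectangle. Suppose two parameter values give the same left-hand sides. For small $\Delta$, the two equations imply
$$|a-a'|\le C\Delta^c|\log(\kappa/\kappa')|,\qquad|\log(\kappa/\kappa')|\le C|\log\Delta|\,|a-a'|.$$
Hence, $a=a'$ and $\kappa=\kappa'$. Then $\gamma_0$ determines $\sigma$.

### Proof of Theorem 2.2

Put $\epsilon=a-1$. Now $\beta(a)<0$, and (A.9) reads
$$\mathcal Ip_h=h^{-2-a}\big(|\beta|\log(h/h_0)+O(1/h)\big),\qquad\log h_0=\beta'/\beta+\bar D . \tag{A.3}$$
Thus, $p_h>0$ for large $h$. Since $\sum h^ap_h=0$, there are lags $h'<h''$ with $p_{h'}<0<p_{h''}$.

*Part 1.* Suppose $\mathrm{eff}_\delta(w)\to1$ along a sequence of pairwise designs with $\delta\to0$. Then $\|\varphi f_\delta\|^2\to1/\mathcal I$. By (2.2),
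$$\Big\|\varphi f_\delta-\frac{\partial_a\log f_\delta-\bar D}{\mathcal I}\Big\|^2=\|\varphi f_\delta\|^2-\frac2{\mathcal I}+\frac{\|\partial_a\log f_\delta-\bar D\|^2}{\mathcal I^2}\to0 .$$
Since $1/f_\delta\to1/f$ boundedly, $\varphi\to\psi$ in $L^2$. In particular, $\hat\varphi(h)\to p_h$ for each $h$.

The sum and difference of a pair at lag $h$ are independent, with variances
$$v_h^\pm=\frac{e^\tau c_a\delta^{-a}}\pi\int_{\mathbb R}(1\pm\cos rx)\frac{|x|^{1-a}}{1+x^2}\,dx,\qquad r=\delta h .$$
A singleton can be treated as a sum with $h=0$. We claim that, uniformly in $h$,
$$|\partial_a\log v_h^\pm|\le C\ell,\qquad|\partial_\varrho\log v_h^\pm|\le2,\qquad|\partial_\varrho\log v_h^+|\ge c .$$
By (2.1), differentiation in $\varrho$ inserts the factor $-2/(1+x^2)$ in the integral. With or without this factor, the integral is positive, continuous in $r$, and has a positive limit as $r\to\infty$. This proves the claim for $v_h^+$, and for $v_h^-$ when $r\ge1$. For $\delta\le r\le1$, the integral in $v_h^-$ is at least $cr^a$. Inserting $|\log|x||$ makes it at most $Cr^a(1+|\log r|)$, which proves the remaining case.

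The matrix $S$ is the weighted sum of the matrices $\frac12\nabla\log v^\pm_h\,(\nabla\log v^\pm_h)^\top$. Hence, $S_{33}\ge c\sum w_A$ and $|S_{31}|+|S_{32}|\le C\ell\sum w_A$. The third coordinate of $Su$ vanishes, so $|u_3|\le C\ell U$, where $U=|u_1|+|u_2|$.

For fixed $h\ge1$, (A.1) and $1/v_h^+=O(\delta^a)$ now give
$$\hat\varphi(h)=w_h\Big(\frac{\partial_u\log v_h^+}{v_h^+}-\frac{\partial_u\log v_h^-}{v_h^-}\Big)=-\frac{w_h}{h^a}\big(u_1\log h+u_2+o(U)\big).$$
The signs at $h'$ and $h''$ force $u_1\log h'+u_2\ge-o(U)$ and $u_1\log h''+u_2\le o(U)$. Since $u_1>0$, we get $u_1=o(U)$ and then $u_2=o(U)$. This is impossible.

*Part 2.* All constants in this part are uniform for small $\epsilon$. The formula for $\beta$ gives $|\beta|\asymp\epsilon$ and $\log h_0=1/\epsilon+O(1)$. By (2.3), we must show that the infimum of $\|(\varphi-\psi)f\|$ has order $\epsilon h_0^{-1/2}$.

For the lower bound, (A.2) and continuity in $a$ give $p_2\le-c$. If $\hat\varphi(2)\ge0$, the norm is therefore at least a positive constant. Otherwise, (2.4) shows that $\hat\varphi(h)\le0$ for all $h\ge2$.

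Take a smooth, nonzero function $\chi\ge0$ supported in $[2,3]$, and put $X(\lambda)=\sum_h\chi(h/h_0)\cos h\lambda$. By (A.3),
$$\langle(\psi-\varphi)X\rangle\ge\sum_hp_h\chi(h/h_0)\ge c\,\epsilon h_0^{-1-a}.$$
Summation by parts gives $|X|\le Ch_0(1+h_0|\lambda|)^{-4}$, so $\|X/f\|\le Ch_0^{-1/2-a}$. The Cauchy–Schwarz inequality yields $\|(\varphi-\psi)f\|\ge c\,\epsilon h_0^{-1/2}$.

For the upper bound, let $m=\lfloor h_0/2\rfloor$ and fix a large integer $h_1$. The function $h\mapsto h|\beta|\log(h_0/h)$ is concave. For small $\epsilon$, it exceeds $ch_1$ at both $h_1$ and $m$. Hence, (A.3) gives $p_h<0$ for $h_1\le h\le m$. By (A.2) and continuity, $p_1>0$ and $p_h<0$ for $2\le h<h_1$.

Thus, (2.5) with $b=\frac12\log2$ defines positive weights up to lag $m$. They satisfy the conditions of Lemma A.2 uniformly, and that lemma gives
$$\|(\varphi-\psi)f\|\le C\sum_{h>m}h^{-3/2}\big(\epsilon|\log(h/h_0)|+1/h\big)+C\frac{\log^2m}m\le C\epsilon h_0^{-1/2}.$$

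*Part 3.* Near $a=3/2$, $\mathcal I$ is bounded above and away from zero. The design with equal weights at lags one and two has $|\varphi f|\le C|\lambda|^{1-a}$. Its efficiency is therefore at least $c(3-2a)$.

For any pairwise design, (2.2) and (2.4) give
$$\sum w_h(\log h-b)=0,\qquad\sum w_h(\log h-b)^2=1 .$$
In particular, $b\ge0$. Let $\tilde f$ be $f$ with $a$ replaced by $a+\epsilon<2$. Then
$$\langle\varphi\tilde f\rangle=\sum w_h(\log h-b)(h^\epsilon-e^{\epsilon b})\ge\epsilon .$$
Since $c_{a+\epsilon}\le C(3-2a)$, we have $\tilde f/f\le C(3-2a)|\lambda|^{-\epsilon}$. Hence, $\|\tilde f/f\|^2\le C(3-2a)$. The Cauchy–Schwarz inequality gives $\|\varphi f\|^2\ge c/(3-2a)$. ∎

### Proof of Theorem 2.3

Let $\epsilon=a-1$, and suppose $\epsilon\log q$ is below a small absolute constant. Assume, for a contradiction, that a sequence of $q$-wise designs has $\|(\varphi-\psi)f\|\to0$. Normalize each so that $u=(1,-b)$, and write $\varphi_A=\varphi_{A,u}$. We construct continuous linear functionals $\mathcal T_M$ that are uniformly bounded below on these designs, although $\mathcal T_M(\psi)\to-\infty$.

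*Step 1: The increments of a tuple are nearly uncorrelated.* Let $I_i$ be the intervals between consecutive points of $A$, with lengths $l_i\ge1$. The increments have covariance and correlation matrices
$$\Sigma_{ik}=\frac{a\epsilon}2\iint_{I_i\times I_k}|x-y|^{\epsilon-1}dx\,dy,\qquad R_{ik}=(l_il_k)^{-a/2}\Sigma_{ik}.$$
The sharp Hardy–Littlewood–Sobolev inequality (Lieb, 1983) states that
$$\iint\phi(x)\phi(y)|x-y|^{\epsilon-1}dx\,dy\le\pi^{1/2-\epsilon}\frac{\Gamma(\epsilon/2)}{\Gamma(a/2)}\,\|\phi\|_{L^{2/a}(\mathbb R)}^2 .$$
Apply it to $\phi=\sum x_il_i^{-a/2}1_{I_i}$. By Hölder's inequality, $x^\top Rx\le(1+C\epsilon)q^\epsilon\sum x_i^2$, with $C$ absolute.

The matrix $R-\mathrm{Id}$ is symmetric with nonnegative entries. Its operator norm is therefore its largest eigenvalue, which is at most $C\epsilon\log q$. The matrix $E=\sum_{j\ge1}(R-\mathrm{Id})^j$ dominates $|R^{-1}-\mathrm{Id}|$ entrywise. We choose the constant in the theorem so that
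$$6q^{9\epsilon}\|E\|_{\rm op}\le\tfrac12 . \tag{A.4}$$
From now on, constants may depend on $q$ and $\epsilon$, but not on the tuple.

The entries of $\partial_aR$ are bounded. Indeed, $R_{ik}$ is analytic in $\epsilon$. On the disc $|z-\epsilon|\le\epsilon/2$, its integral formula gives $|R_{ik}(z)|\le CR_{ik}(\operatorname{Re}z)\le C$, and Cauchy's estimate applies.

The score of the tuple has matrix $B=\Sigma^{-1}(\partial_a\Sigma-b\Sigma)\Sigma^{-1}$. Put $\tilde B_{ik}=(l_il_k)^{a/2}B_{ik}$, $L_i=\log l_i$, and $L=\mathrm{diag}(L_i)$. Then
$$\tilde B=\tfrac12(R^{-1}L+LR^{-1})+R^{-1}(\partial_aR)R^{-1}-bR^{-1}. \tag{A.5}$$

*Step 2: Bounds on $b$ and the weights.* Put $\iota_A=\operatorname{tr}(B\Sigma B\Sigma)$. By (2.2), $\sum w_A\iota_A=1$. If $h$ is a lag of $A$, the increment over that lag has Rayleigh quotient $\log h-b$ for $\partial_a\Sigma-b\Sigma$ relative to $\Sigma$. Hence, $\iota_A\ge(\log h-b)^2$.

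Since $l_i\ge1$ and $\|R^{-1}\|_{\rm op}\le2$, we also have $|\hat\varphi_A(h)|\le C\iota_A^{1/2}$. For $h\ge1$, this coefficient vanishes unless $h$ is a lag of $A$. Therefore, $|\hat\varphi(h)|\,|\log h-b|\le C$. Taking $h$ with $p_h\ne0$ shows that $b$ is bounded along the sequence. Constants may now depend on this bound.

A tuple with three or more points has two lags whose ratio is at least two. For such a tuple, $\iota_A\ge(\frac12\log2)^2$. Thus,
$$\sum_{|A|\ge3}w_A(1+\iota_A^{1/2})\le C . \tag{A.6}$$
Since $\hat\varphi(h)$ is bounded, (A.6) shows that the pair coefficients $w_h(b-\log h)h^{-a}$ are bounded too.

*Step 3: The functionals.* For $M\ge1$, let $k_M(x)=|x|^\epsilon1_{\{|x|<M\}}$. Let $\Pi_M$ be the trigonometric polynomial whose $j$th Fourier coefficient is $\int_0^1\int_j^{j+1}k_M(x-y)\,dx\,dy$. Define
$$\mathcal T_M(\phi)=\langle\phi\,\Pi_M/d_1\rangle .$$
Since $d_1f\ge c$, this functional is continuous in the norm $\|\phi f\|$. Splitting increments into unit increments gives
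$$\mathcal T_M(\varphi_A)=\operatorname{tr}(\tilde BG),\qquad G_{ik}=(l_il_k)^{-a/2}\iint_{I_i\times I_k}k_M(x-y)\,dx\,dy .$$
Likewise, $\mathcal T_M(d_h)=\iint_{[0,h]^2}k_M(x-y)\,dx\,dy$. As $M\to\infty$, this increases to a positive multiple of $h^{1+a}$. Lemma A.1, (A.3), and monotone convergence give
$$\mathcal T_M(\psi)=-\sum_hp_h\mathcal T_M(d_h)\to-\infty . \tag{A.7}$$

*Step 4: A lower bound for one tuple.* Put $\bar l_i=\min(l_i,M)$ and $t_i=G_{ii}$. Direct integration gives
$$\tfrac13l_i^{-\epsilon}\bar l_i^{\,a}\le t_i\le2l_i^{-\epsilon}\bar l_i^{\,a}\le2l_i .$$
Given $i$ and $k$, let $j$ index a longest interval among those from $i$ to $k$, inclusive. If $i\ne k$, only subintervals of lengths at most $\bar l_i$ and $\bar l_k$ contribute to $G_{ik}$. On the support of the integrand, $|x-y|\le q\bar l_j$. Thus,
$$G_{ik}\le(q\bar l_j)^\epsilon\,\bar l_i\bar l_k\,(l_il_k)^{-a/2}.$$
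It follows that
$$G_{ik}\le\begin{cases}3q^{9\epsilon}\sqrt{t_it_k}&\text{if }\min(l_i,l_k)\ge q^{-8}l_j,\\ 3q^{\epsilon-2}\,t_j&\text{otherwise.}\end{cases} \tag{A.8}$$

The first case, which is trivial for $i=k$, uses $\bar l_j\le q^8\min(\bar l_i,\bar l_k)$. In the second case, say $l_i<q^{-8}l_j$ and $G_{ik}\ne0$. Then either $l_j\le M$ or $j=k$, since a longer interval strictly between $I_i$ and $I_k$ would make $G_{ik}$ vanish. Each alternative gives $G_{ik}\le3q^\epsilon t_j(l_i/l_j)^{(1-\epsilon)/2}$. As $\epsilon<1/2$, (A.8) follows.

We always have $(L_i+L_k)/2\le L_j$. In the first case of (A.8), also $L_j\le\sqrt{L_iL_k}+8\log q$. There are at most $q^2$ index pairs in the second case. Hence,
$$\sum_{i,k}E_{ik}\frac{L_i+L_k}2G_{ik}\le6q^{9\epsilon}\|E\|_{\rm op}\sum_iL_it_i+C\sum_it_i .$$
The last two matrices in (A.5) have bounded entries. By (A.8), their contribution to $\operatorname{tr}(\tilde BG)$ is at most $C\sum t_i$ in modulus. Together with (A.4), this yields
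$$\mathcal T_M(\varphi_A)\ge\sum_it_i\big(\tfrac12L_i-C\big)\ge-C' .$$
The last inequality holds because only intervals of bounded length give negative terms, and $t_i\le2l_i$. The constant does not depend on $M$ or $A$.

*Step 5: The contradiction.* By Step 4 and (A.6), tuples with at least three points contribute at least $-C$ to $\mathcal T_M(\varphi)$. Pairs with $h\ge e^b$ contribute nonnegative terms. The remaining pairs have bounded lags and, by Step 2, bounded coefficients.

Thus, $\mathcal T_M(\varphi)\ge-C$ along the sequence, uniformly in $M$. By continuity, $\mathcal T_M(\psi)\ge-C$ for every $M$. This contradicts (A.7). ∎

### Auxiliary results

**Lemma A.1.** *Let $\beta(a)=\pi^{-1}(1+a)\cot(\pi a/2)$. Locally uniformly in $a\in(0,3/2)$,*
$$\mathcal Ip_h=h^{-2-a}\big(\beta'(a)+\beta(a)(\bar D-\log h)+O(1/h)\big) \tag{A.9}$$
*and $\|d_hf\|\le Ch^{a+1/2}$. The series $\psi f=-\sum_{h\ge1}p_hd_hf$ converges absolutely in $L^2$. Moreover, $\sum h^ap_h=0$ and $\sum h^ap_h\log h=-1$.*

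*Proof.* We have $c_a/f=|\lambda|^s/(1+|\lambda|^sZ_1)$, where $Z_1=\sum_{k\ne0}|\lambda+2\pi k|^{-s}$ is smooth in $(\lambda,a)$. Let $\chi$ be a smooth even cutoff, supported in $(-\pi,\pi)$ and equal to one near zero.

The remainder $r=c_a/f-\chi|\lambda|^s$ is smooth on the circle away from zero. The $j$th derivatives in $\lambda$ of $r$ and $\partial_ar$ are $O(|\lambda|^{2s-j}(1+|\log|\lambda||))$. Cut these functions smoothly at $|\lambda|=1/h$, bound the inner part directly, and integrate the outer part by parts. Their Fourier coefficients are then $O(h^{-2s-1}\log2h)$.

At $h>0$, the distributional Fourier transform of $|\lambda|^s$, divided by $2\pi$, is $-\pi^{-1}\Gamma(s+1)\sin(\pi s/2)h^{-s-1}$. That of $(1-\chi)|\lambda|^s$ decays faster than any power, as does its derivative in $s$. Hence,
$$\widehat{(1/f)}(h)=-\beta(a)h^{-2-a}+O(h^{-3-a}),$$
and this expansion can be differentiated in $a$ with the same error. Since $\mathcal I\psi=-(\partial_a+\bar D)(1/f)$, (A.9) follows.

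The norm bound follows from $d_h\le\min(4,h^2\lambda^2)$. The function $\psi$ is continuous with $\psi(0)=0$, so its Fourier series is $-\sum p_hd_h$. The last two identities restate $\langle\psi f\rangle=0$ and $\langle\psi fD\rangle=1$. ∎

**Lemma A.2.** *Let $a$ range over a compact subset of $(0,3/2)$, and let $m\ge2$. Suppose positive weights satisfy (2.5) for $h\le m$, with $\min(w_1,w_2)\ge1/C_0$ and $w_h\le C_0h^{-2}$. Then the influence symbol at $\delta=0$ of the pairwise design on lags $1,\dots,m$ satisfies*
$$\|(\varphi-\psi)f\|\le C\sum_{h>m}|p_h|h^{a+1/2}+C\frac{\log^2m}m,$$
*where $C$ depends only on $C_0$ and the compact set.*

*Proof.* In the direction $\bar u=(1,-b)$, the symbol is $\varphi_{\bar u}=-\sum_{h\le m}p_hd_h$. Its distance from $\psi$ is bounded by the first term.

Lemma A.1 gives $2S\bar u=(1,0)^\top+O(m^{-1}\log^2m)$. The matrix $2S=\sum w_h(\log h,1)^\top(\log h,1)$ is uniformly positive definite. Hence, $u-\bar u=O(m^{-1}\log^2m)$. Finally,
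$$\|\varphi_{u-\bar u}f\|\le C|u-\bar u|\sum_h w_h(1+\log h)h^{1/2}\le C|u-\bar u|.\qquad∎$$

The last lemma is the core of Theorem 2.1. Its first step is a spectral version of Kaluza's (1928) theorem on the signs of a reciprocal series. The new point is the sign of the derivative in $a$.

**Lemma A.3.** *Let $0<a<1$. There are $t_1>0$ and a function $g$ with the sign of $t-t_1$ such that $p_h=\int_0^\infty e^{-ht}g(t)\,dt$ for all $h\ge1$. The function $g$ is continuous in $(t,a)$ and polynomially bounded in $t$, locally uniformly in $a$.*

*Proof.* Put $\omega=\pi a/2$ and $T=\tan\omega$.

*Step 1: A Laplace representation.* The Poisson kernel is
$$P_r(\lambda)=\frac{\sinh r}{\cosh r-\cos\lambda}=\sum_k\frac{2r}{r^2+(\lambda+2\pi k)^2},\qquad\hat P_r(h)=e^{-r|h|}.$$
Termwise integration gives
$$F(\lambda):=\int_0^\infty P_r(\lambda)r^{-s}dr=\frac\pi{\cos\omega}\,\frac{f(\lambda)}{c_a}.$$
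Hence, $\psi$ is a positive multiple of $-(\partial_a+\bar D_F)(1/F)$, where $\bar D_F=\langle\partial_a\log F\rangle$.

With $z=1-\cos\lambda$ and $x=\cosh r-1$, we have $F=\int_0^\infty r(x)^{-s}(z+x)^{-1}dx$. This is a Stieltjes function of $z$. The reciprocal of a nonzero Stieltjes function has the form
$$\alpha_0+\alpha_1z+\int_{(0,\infty)}\frac z{z+x}\,\nu(dx),$$
with $\alpha_0,\alpha_1\ge0$ and a positive measure $\nu$ (Schilling, Song, and Vondraček, 2012, Theorems 6.2 and 7.3). Here $\alpha_0=\alpha_1=0$, because $F\to\infty$ as $z\to0$ and $zF\to\infty$ as $z\to\infty$.

At $z=1-\cosh t$, the boundary value of $F$ from the upper half-plane is $\pi t^{-s}(K(t)-\mathrm i)$, where
$$K(t)=\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{t\sinh ty}{\cosh ty-\cosh t}\,y^{-s}dy .$$
These boundary values are continuous and nonzero. Stieltjes inversion therefore gives $x\,\nu(dx)=\pi^{-2}t^s(1+K^2)^{-1}dx$ at $x=\cosh t-1$. Since $z/(z+x)=1-xP_t(\lambda)/\sinh t$,
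$$\widehat{(1/F)}(h)=-\frac1{\pi^2}\int_0^\infty e^{-ht}\frac{t^s}{1+K^2}\,dt,\qquad h\ge1 .$$

Now differentiate in $a$, as justified by the bound on $J$ in Step 2. We can take $g$ to be a positive multiple of $t^sN/(1+K^2)^2$, where
$$N=(1+K^2)\Lambda+2KJ,\qquad\Lambda=\log t+\bar D_F,\qquad J=-\partial_aK .$$
It remains to show that $N$ changes sign exactly once, from negative to positive.

*Step 2: Formulas for $K$ and $J$.* Let $\vartheta(z)=z^2/(4\sinh^2(z/2))$. The function $(1-\vartheta(z))/z^2$ is the derivative of $\frac12\coth(z/2)-1/z$, so it is a probability density. It decreases in $|z|$ by the standard inequality $\cosh x<(\sinh x/x)^3$.

Write $\sinh r/(\cosh r-\cosh t)$ as the average of $\coth\frac{r-t}2$ and $\coth\frac{r+t}2$. This gives
$$\frac{t\sinh ty}{\cosh ty-\cosh t}=\frac{2y}{y^2-1}+\int_{1-y}^{1+y}\frac{1-\vartheta(tv)}{v^2}\,dv . \tag{A.10}$$
The first term contributes $-T$ to $K$ and $\frac\pi2(1+T^2)$ to $J$. The second term lies in $(0,t)$. The integrand of $J$ carries an extra factor $\log y$ and is positive. Hence,
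$$0<J\le\frac\pi2(1+T^2)+\frac t{\pi a^2}.$$

Let $W=W_1+W_2$ be the sum of two independent standard logistic variables. It is symmetric and unimodal. Its characteristic function is $(\pi\xi/\sinh\pi\xi)^2$, and its density is
$$\frac{z\coth(z/2)-2}{4\sinh^2(z/2)}=-\frac{\vartheta'(z)}z .$$
In particular, $\mathbb E|W|=2$. With $X=|t-W|$, differentiation of (A.10) in $t$ yields
$$t^{-a}K'=\frac1\pi\int_0^\infty\mathbb P(X\le r)\,r^{-s}dr=\frac{\mathbb EX^{-a}}{\pi a}. \tag{A.11}$$
Thus, $K$ increases from $-T$ to infinity. It follows that $N<0$ for small $t$ and $N>0$ for large $t$. Moreover,
$$N'=\frac{1+K^2}t+2K'(J+K\Xi),\qquad\Xi:=\Lambda+\frac{J'}{K'}=\bar D_F-\partial_a\log(t^{-a}K'). \tag{A.12}$$

*Step 3: Four estimates.* Write $\vartheta=\vartheta(t)$, $\eta=(1-\vartheta)/\vartheta$, and $\bar\Lambda=\frac\pi2T+\eta$. We show that
$$K\ge-\vartheta T+(1-\vartheta)\Big(\frac1T+\frac2\pi\Big), \tag{A.13}$$
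$$J\ge\frac\pi2\,\vartheta\,(1+T^2), \tag{A.14}$$
$$\Xi\ge0, \tag{A.15}$$
$$\Lambda\le\bar\Lambda,\qquad\Xi\le\bar\Lambda+1/a . \tag{A.16}$$

*Proof of (A.13).* The monotonicity of $1-\vartheta(z)$ and of $(1-\vartheta(z))/z^2$ gives
$$\frac{1-\vartheta(tv)}{v^2}\ge(1-\vartheta)\min(1,v^{-2}).$$
The integral in (A.10) is therefore at least $(1-\vartheta)\big(\frac{2y}{1+y}+\chi(y)\big)$. Here $\chi(y)=y^2/(1+y)$ for $y\le2$, and $\chi(y)=2-2/(y^2-1)$ for $y\ge2$. We have
$$\frac1\pi\int_0^\infty\frac{2y^{1-s}}{1+y}\,dy=T+\frac1T,\qquad\int_0^\infty\chi(y)y^{-2}dy=2 .$$
For $y\ge1$, $\chi(y)y^{-2}\ge\chi(1/y)$. Since $s<2$, it follows that
$$\int_0^\infty\chi(y)y^{-s}dy=\int_1^\infty\Big(\frac{\chi(y)}{y^2}\,y^{2-s}+\chi(1/y)\,y^{s-2}\Big)dy\ge\int_1^\infty\Big(\frac{\chi(y)}{y^2}+\chi(1/y)\Big)dy=2 .$$

*Proof of (A.14).* Let $U(x)=\sinh x/x$, $x=ty/2$, and $x_0=t/2$. The left-hand side of (A.10) equals
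$$\frac{2y}{y^2-1}\cdot\frac{U(2x)}{U(x+x_0)U(x-x_0)}.$$
Comparing factors in the product formula for $\sinh$ gives $U(x+x_0)U(x-x_0)\le U(x)^2U(x_0)^2$. Also, $U(x)^2\le U(x)\cosh x=U(2x)$. The second fraction is therefore at least $U(x_0)^{-2}=\vartheta$. Since $2y\log y/(y^2-1)>0$, (A.14) follows.

*Proof of (A.15).* Conditioning on $W_2$ gives
$$\frac{\mathbb P(X\le r)}{P_r(\lambda)}=\mathbb E\,\frac{\cosh r-\cos\lambda}{\cosh r+\cosh(t-W_2)},$$
which is nondecreasing in $r$. So the mean of $\log r$ under the density proportional to $\mathbb P(X\le r)r^{-s}$ is at least its mean under the density proportional to $P_r(\lambda)r^{-s}$. In other words, $-\partial_a\log(t^{-a}K')\ge-\partial_a\log F(\lambda)$. Average over $\lambda$.

*Proof of (A.16).* The function $\log(f/c_a)$ is convex in $a$, so $\langle\partial_a\log(f/c_a)\rangle$ is at most its value at $a=1$. By (A.2), that value is $-\Gamma'(2)<-0.42$. Hence,
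$$\bar D_F\le\frac\pi2T-0.42 .$$
The series for $\cosh t$ gives $\eta\ge t^2/12+t^4/360$. Also, $\log t\le t^2/12+\frac12(\log6-1)\le\eta+0.42$. This proves $\Lambda\le\bar\Lambda$.

By (A.11) and the negative correlation of $X^{-a}$ and $\log X$,
$$\Xi=\bar D_F+\frac1a+\frac{\mathbb E[X^{-a}\log X]}{\mathbb EX^{-a}}\le\bar D_F+\frac1a+\mathbb E\log X .$$
By unimodality, $|W|$ is the product of a uniform variable on $(0,1)$ and an independent variable with mean four. Jensen's inequality gives $\mathbb E\log|W|\le\log4-1<0.39$. The Fourier representation of the logarithm gives
$$\mathbb E\log X-\mathbb E\log|W|=\int_0^\infty\frac{1-\cos t\xi}\xi\Big(\frac{\pi\xi}{\sinh\pi\xi}\Big)^2d\xi\le\frac{3t^2}{4\pi^2}\sum_{j\ge1}j^{-3}<0.092\,t^2 .$$
Finally, $0.39+0.092t^2\le0.42+\eta$, because $0.009t^2\le0.03+t^4/360$. This proves the bound on $\Xi$.

*Step 4: Every zero of $N$ has $N'>0$.* If $K\ge0$, this follows from (A.12) and (A.15).

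Suppose instead that $N=0$ at a point where $k=-K>0$. By (A.13), $k\le\vartheta T$ and $\eta<\frac\pi2T$. In particular, $\bar\Lambda<\pi T$. Using (A.13) and then (A.14),
$$k\bar\Lambda\le\frac\pi2T\Big(\vartheta T-(1-\vartheta)\Big(\frac1T+\frac2\pi\Big)\Big)+\vartheta T\eta=\frac\pi2\vartheta(1+T^2)-\frac\pi2\le J-\frac\pi2 .$$
The equation $N=0$ now implies
$$(1+k^2)\bar\Lambda\ge2kJ\ge2k^2\bar\Lambda+\pi k .$$
Thus, $k<1$ and
$$\tan k\le\frac k{1-k^2}\le\frac{\bar\Lambda}\pi<\tan\omega .$$
We conclude that $k<\pi a/2$. By (A.16),
$$J-k\Xi\ge J-k\bar\Lambda-\frac ka\ge\frac\pi2-\frac ka>0 .$$
So $N'>0$ by (A.12). Hence, $N$ has exactly one zero. ∎
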